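\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Finite Memory and Exact Firing Rate of an Integrate-and-Fire Neuron\\ with Incommensurate Excitatory Pulse Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a leaky integrate-and-fire neuron that receives a constant input $I\ge0$ and two or more periodic trains of instantaneous excitatory pulses with rationally independent frequencies.
With two trains, this is the effective neuron of the mean field theory of Hashizume and Araki.
We ask how long the neuron remembers its initial potential.
For inputs strong enough to sustain firing, we prove three statements.
(1) Every trajectory is reset by an input pulse within a uniformly bounded time, except when there are exactly two trains, their strengths are equal, and $I$ takes one of finitely many explicitly characterized values.
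With a single train, this property fails on an open set of parameters.
(2) The firing rate has a finite closed form at every parameter point.
For two periods $T_1,T_2$, in units of the membrane time constant, it equals $\log R/(qT_1T_2)$.
Here $q$ is an integer and $R$ is a rational expression in $I$, the pulse strengths, $e^{T_1}$ and $e^{T_2}$, both depending on the parameter point.
For three trains, dilogarithms appear.
(3) For two trains, the rate vanishes linearly at the onset of firing if an exponent $\kappa$, which measures rational approximation of the periods, is less than one. This law fails if $\kappa>1$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
The response of a neuron to regularly spaced synaptic inputs is a classical subject~\cite{perkel}.
For an integrate-and-fire neuron with one periodic input, the dynamics reduces to a circle map, and phase locking is understood in detail~\cite{khr,brette,gk}.

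Hashizume and Araki~\cite{ha} considered a network with two periodic pulse trains, which stand for bottom-up and top-down signals.
Their mean field theory replaces the rest of the network by a constant effective input.
They then average the trains over their periods, so that each neuron has a single cycle time, and derive a condition for synchrony in the sense of equal cycle times.
As they point out, this method does not describe the transient from an initial state.
The averaging also removes the relative timing of the two trains.

For inputs with several frequencies, less is known than in the periodic case.
Tiesinga~\cite{tiesinga} studied attractors under a quasiperiodic piecewise constant current.
Brette and Guigon~\cite{bg} gave numerical and theoretical evidence that aperiodic inputs make spike times reproducible.
J\"ager~\cite{jaeger} proved that the firing rate exists and is unique under ergodic forcing, and Kasprzak, Nawrocki and Signerska-Rynkowska~\cite{kns} proved this for a class of Stepanov almost periodic currents.
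These theorems do not evaluate the rate of a leaky neuron.
For a class of quasiperiodically forced circle diffeomorphisms, Rajasekar~\cite{raj} recently proved asymptotic synchronization on sets of frequencies of positive measure, with a repelling invariant graph remaining.
Pulses can do more than attract, because two neurons that are fired by the same pulse become identical.
This is the absorption mechanism of Mirollo and Strogatz~\cite{ms}.
It too can leave repelling orbits, near which transients are arbitrarily long.

Our question is whether such orbits survive in the effective neuron of Ref.~\cite{ha} when the pulses are not averaged.
Can a neuron that receives two incommensurate trains avoid being fired by both of them forever?
We answer this for all parameters with sustained firing, and for any number of excitatory trains with rationally independent frequencies.
No Diophantine or genericity condition is needed.
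The answer leads to an exact evaluation of the firing rate.

Section~\ref{sec2} defines the model and finite memory.
Section~\ref{sec3} recalls that with one train the memory is often infinite.
In Sec.~\ref{sec4}, we show that with two trains this can happen only when they are exactly balanced, and that with three or more it cannot happen.
In Sec.~\ref{sec5}, we obtain a bounded time for synchrony and the closed form of the rate.
Section~\ref{sec6} treats the onset of firing.

\section{Effective neuron with pulse inputs}\label{sec2}
We take the membrane time constant and the threshold as units.
The potential $V\in[0,1)$ obeys
\begin{equation}
\frac{dV}{dt}=-V+I+\sum_{i=1}^n a_i\sum_{k\in\mathbb Z}\delta(t-\phi_i-kT_i),\label{model}
\end{equation}
with $I\ge0$ and $a_i>0$.
When $V$ reaches or exceeds $1$, the neuron fires and $V$ is reset to $0$.
Simultaneous pulses are added, and $V$ is right-continuous.
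Throughout, the frequencies $\nu_i=1/T_i$ are linearly independent over $\mathbb Q$.
Equation (17) of Ref.~\cite{ha} is the case $n=2$, $I=I_{\rm eff}$, $a_1=pJ_0$, $a_2=(1-p)J_0$, where $p$ is the balance of the inputs.

Let $u_i(t)\in[0,T_i)$ be the time since the last pulse of train $i$.
Without the threshold, the bounded solution of Eq.~(\ref{model}) is
\begin{equation}
U(t)=I+\sum_iA_ie^{-u_i(t)},\qquad A_i=\frac{a_i}{1-e^{-T_i}}.
\end{equation}
From a time $s$ up to the next spike, we have
\begin{equation}
V(t)=U(t)-[U(s)-V(s)]e^{s-t}.\label{VU}
\end{equation}
Put $\epsilon=I+\sum_iA_i-1$.
If $\epsilon\le0$, Eq.~(\ref{VU}) shows that the neuron fires at most once.
If $\epsilon>0$, then $U>1+\epsilon/2$ on an open subset of the torus of the $u_i$.
The flow on this torus is minimal, so it visits that set with uniformly bounded gaps.
By Eq.~(\ref{VU}), the intervals without a spike are then uniformly bounded.
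We assume $\epsilon>0$ from now on.
In the notation of Ref.~\cite{ha}, $\epsilon=I_{\rm eff}+J_0-j(T_1,T_2)-1$.

We call a spike \emph{triggered} if it occurs at a pulse time, and \emph{free} otherwise.
The neuron has \emph{finite memory} if there is an $L$ such that every trajectory, for all phases, has a triggered spike in every interval $(t,t+L]$ on which it is defined.
In that case $V(t+L)$ belongs to a finite set, whatever $V(t)$ was.

For $I\le1$ all spikes are triggered, so the memory is finite.
For $I>1$ we put
\begin{equation}
\beta=\frac{I}{I-1}.
\end{equation}
The intervals between spikes are then at most $\log\beta$.
We often use the quantity
\begin{equation}
G(t)=e^t[I-V(t)].\label{G}
\end{equation}
It is constant between pulses and spikes.
It drops by $a_ie^t$ at a pulse of train $i$ that causes no spike, and it is set to $Ie^t$ at any spike.
The threshold is reached when $G\le(I-1)e^t$.

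\section{Infinite memory with one periodic input}\label{sec3}
We first look at one train, with strength $0<a<1$ and period $T$, and with $I>1$.
Let $v$ and $v'$ be the potentials just before two successive pulses.
If the first pulse causes no spike and one free spike follows, Eq.~(\ref{G}) gives
\begin{equation}
I-v'=\beta e^{-T}(I-v-a).
\end{equation}
The fixed point is $v=I-a/(1-e^T/\beta)$.
It lies in $(0,1-a)$, and so describes a true trajectory, when
\begin{equation}
\frac{I}{I-1+a}<e^T<\frac{I-a}{I-1}.\label{one}
\end{equation}
This interval is nonempty for all such $a$ and $I$.
The trajectory is repelling and is never triggered.
Thus, with one input, the memory is infinite on an open set of parameters.

\section{Loss of memory with two or more inputs}\label{sec4}
In this section $n\ge2$.
We suppose that the memory is not finite, so that $I>1$, and derive conditions on the parameters.
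We then show that these conditions are also sufficient.

\emph{Step 1: free sequences.}
By a \emph{free sequence} for the phases $\phi$ we mean a sequence $(s_N,\mathbf k_N)\in\mathbb R\times\mathbb Z^n$, $N\in\mathbb Z$, which is nondecreasing in each component and satisfies
\begin{gather}
\phi_i+k_{N,i}T_i\le s_N\le\phi_i+(k_{N,i}+1)T_i,\label{F1}\\
Ie^{s_N}=(I-1)e^{s_{N+1}}+\sum_i a_i\sum_{k_{N,i}<k\le k_{N+1,i}}e^{\phi_i+kT_i}.\label{F2}
\end{gather}
By Eq.~(\ref{G}), consecutive free spikes $s_N$ satisfy these relations, with $k_{N,i}$ the index of the last pulse of train $i$.

By assumption, there are arbitrarily long runs of consecutive free spikes.
Shift the middle spike of each run to $s_0=0$, and relabel the pulses so that $\mathbf k_0=0$.
The phases are then bounded, and so is $(s_N,\mathbf k_N)$ for each $N$.
Equations (\ref{F1}) and (\ref{F2}) are closed conditions.
A diagonal subsequence therefore gives a free sequence for some phases.

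In any free sequence, $s_N\to\pm\infty$ as $N\to\pm\infty$.
Otherwise $\mathbf k_N$ would eventually be constant, and Eq.~(\ref{F2}) would give $s_{N+1}-s_N=\log\beta$, a contradiction.

We now label the input by its accumulated charge, so that the order of nearly simultaneous pulses does not matter.
Define
\begin{equation}
C(t)=\sum_ia_i\left\lfloor\frac{t-\phi_i}{T_i}\right\rfloor,\qquad
t(c)=\inf\{t:C(t)\ge c\},\qquad C_N=\mathbf a\cdot\mathbf k_N.
\end{equation}
Equation (\ref{F1}) gives $C(s_N^-)\le C_N\le C(s_N)$.
Hence
\begin{gather}
t(c)\le s_N\le t(c')\qquad\text{for }c\le C_N<c',\label{G1}\\
Ie^{s_N}=(I-1)e^{s_{N+1}}+\int_{C_N}^{C_{N+1}}e^{t(c)}\,dc.\label{G2}
\end{gather}
The right side of Eq.~(\ref{G2}) is at least $(I-1+C_{N+1}-C_N)e^{s_N}$, so $C_{N+1}-C_N\le1$.
These increments therefore belong to the finite set
\[
\{\mathbf a\cdot\mathbf k:\ \mathbf k\in\mathbb Z_{\ge0}^n,\ \mathbf a\cdot\mathbf k\le1\}\cup\{1\}.
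\]
Let $\gamma\in(0,1]$ be the least distance between two of its elements.
Fix $\zeta>0$ with
\begin{equation}
I-\gamma<Ie^{-2\zeta}.\label{zeta}
\end{equation}

\emph{Step 2: the charges are periodic in the past.}
The vectors $(s_N-\phi_i-k_{N,i}T_i)_i$ are bounded.
So two of them, with indices $M$ and $M+r>M$, differ by at most $\zeta$ in each component.
Put $\sigma=s_{M+r}-s_M$, $\mathbf h=\mathbf k_{M+r}-\mathbf k_M$ and $Q=\mathbf a\cdot\mathbf h$.
Then
\[
\tilde s_N=s_{N+r}-\sigma,\qquad \tilde{\mathbf k}_N=\mathbf k_{N+r}-\mathbf h
\]
is a free sequence for the phases $\tilde\phi_i=\phi_i+h_iT_i-\sigma$, and $|\tilde\phi_i-\phi_i|\le\zeta$.
It follows that $C(t-\zeta)\le\tilde C(t)\le C(t+\zeta)$, and thus $|\tilde t(c)-t(c)|\le\zeta$ for all $c$.

We claim that
\begin{equation}
\tilde C_N=C_N,\qquad|\tilde s_N-s_N|\le\zeta\qquad(N\le M).\label{claim}
\end{equation}
This holds at $N=M$.
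Assume it at $N+1$, and suppose that $\tilde C_N<C_N$.
Then $C_N-\tilde C_N\ge\gamma$, and Eq.~(\ref{G1}) gives
\[
\tilde s_N\le\tilde t(C_N)\le t(C_N)+\zeta\le s_N+\zeta .
\]
Now split the integral in Eq.~(\ref{G2}) for the second sequence at $C_N$.
The extra charge arrives no earlier than $\tilde s_N$, so
\[
Ie^{\tilde s_N}\ge e^{-\zeta}Ie^{s_N}+\gamma e^{\tilde s_N}\ge(Ie^{-2\zeta}+\gamma)e^{\tilde s_N}.
\]
This contradicts Eq.~(\ref{zeta}).
The case $\tilde C_N>C_N$ is symmetric, so $\tilde C_N=C_N$.
Corresponding terms on the right side of Eq.~(\ref{G2}) are now nonnegative and agree up to a factor in $[e^{-\zeta},e^\zeta]$.
Hence $|\tilde s_N-s_N|\le\zeta$, and Eq.~(\ref{claim}) follows by induction.
We have obtained
\begin{equation}
C_{N+r}=C_N+Q\qquad(N\le M).\label{per}
\end{equation}
Here $Q>0$, because $C_N\to-\infty$ as $N\to-\infty$.

\emph{Step 3: all strengths are equal.}
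Consider the group $\Lambda=\{\mathbf k\in\mathbb Z^n:\mathbf a\cdot\mathbf k\in Q\mathbb Z\}$.
By Eqs.~(\ref{per}) and (\ref{F1}), it contains the vectors
\[
\mathbf k_{M-lr}-\mathbf k_M=(s_{M-lr}-s_M)\boldsymbol\nu+O(1),\qquad l\ge0.
\]
Its real span therefore contains $\boldsymbol\nu$.
Since $\boldsymbol\nu$ lies in no rational hyperplane, $\Lambda$ has rank $n$.
The dual lattice consists of rational vectors, and no nonzero one is orthogonal to $\boldsymbol\nu$.
By Kronecker's theorem, every negative half of the line
\[
\mathbf y(t)=\big((t-\phi_i)/T_i\big)_i
\]
is dense in the torus $\mathbb R^n/\Lambda$.

Suppose that two strengths differ, say $a_1>a_2$, and let $\mathbf e_i$ be the unit vectors.
At arbitrarily negative times, the line passes close to
\[
\mathbf k_M+\mathbf e_1-\mathbf e_2+(0,\tfrac12,\dots,\tfrac12)+\boldsymbol\lambda
\]
for some $\boldsymbol\lambda\in\Lambda$.
We may take $\mathbf a\cdot\boldsymbol\lambda=-lQ$ with $l\ge0$.
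During this passage, a pulse of train 1 arrives alone at a time $t_*$, and
\[
C(t_*^-)=C_{M-lr}-a_2<C_{M-lr}<C_{M-lr}+a_1-a_2=C(t_*).
\]
Equation (\ref{G1}) forces $s_{M-lr}=t_*$.
But then Eq.~(\ref{F1}) allows only the two values $C(t_*^-)$ and $C(t_*)$ for $C_{M-lr}$.
This is a contradiction, so all $a_i$ have a common value $a$.

\emph{Step 4: the same charges occur for all phases.}
Define integers $j_N=C_N/a$ for $N\le M$, and extend them to all $N$ by $j_{N+r}=j_N+Q/a$.
Let $\phi'\in\mathbb R^n$ be arbitrary.
By the density in Step 3, there are $\sigma_l\to-\infty$ and $\boldsymbol\lambda_l\in\Lambda$ such that
$\mathbf y(\sigma_l)-\boldsymbol\lambda_l\to(-\phi'_i/T_i)_i$.
Write $\mathbf a\cdot\boldsymbol\lambda_l=g_lQ$, so that $g_l\to-\infty$.
The free sequences
\[
(s_{N+g_lr}-\sigma_l,\ \mathbf k_{N+g_lr}-\boldsymbol\lambda_l)
\]
have phases tending to $\phi'$.
For each $N$, their $N$th charge equals $aj_N$ when $l$ is large, and their $N$th term is then bounded by Eq.~(\ref{F1}).
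A diagonal limit is a free sequence for $\phi'$ with $C_N=aj_N$ for all $N$.

For any such sequence, let $t_j=t(aj)$ be the ordered pulse times.
Put $Z_N=I\beta^{-N}e^{s_N}$.
By Eqs.~(\ref{G1}) and (\ref{G2}), $Z_N$ is nonincreasing, and $Z_{N+1}\le(1-a/I)Z_N$ whenever $j_{N+1}>j_N$.
Thus $Z_N\to0$ as $N\to\infty$, and iteration of Eq.~(\ref{G2}) gives
\begin{equation}
Ie^{s_N}=a\sum_{l\ge0}\beta^{-l}\sum_{j_{N+l}<j\le j_{N+l+1}}e^{t_j}.\label{series}
\end{equation}

\emph{Step 5: a coincidence of two pulses.}
Fix $N$ and choose the phases
\[
\phi_1=-(j_N+1)T_1,\qquad\phi_2=0,\qquad -T_i<\phi_i<0\quad(i\ge3).
\]
Then $t_{j_N}=t_{j_N+1}=0$, so Eq.~(\ref{G1}) gives $s_N=0$.
The right side of Eq.~(\ref{series}) therefore equals $I$ for all these phases.
If $n\ge3$, a small increase of $\phi_3$ lowers no $t_j$ and strictly raises some $t_j$ with $j>j_N$.
This would raise the right side.
Hence $n=2$.

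Let $0=d_0<d_1<d_2<\cdots$ list the nonnegative multiples of $T_1$ and of $T_2$.
For the chosen phases, $t_{j_N+1+j}=d_j$.
Thus the pulse times and the starting data $s_N=0$, $C_N=C(0^-)+a$ are the same for every choice of $N$, up to an additive constant in the charge.
These data determine the next term of the sequence.
Indeed, the pairs $(s,c)$ with $C(s^-)\le c\le C(s)$ are totally ordered componentwise, and the right side of Eq.~(\ref{G2}) increases strictly as $(s_{N+1},C_{N+1})$ runs through them.
So $j_{N+1}-j_N$ is a constant $m$, and $m\ge1$ because $Q>0$.
Equation (\ref{series}) becomes
\begin{equation}
a\sum_{j\ge0}e^{d_j}\beta^{-\lfloor j/m\rfloor}=I.\label{exc}
\end{equation}

\emph{Step 6: the converse.}
Let $n=2$, $a_1=a_2=a$ and $I>1$, and assume Eq.~(\ref{exc}).
Take any phases for which no two pulses coincide.
For all $l\in\mathbb Z$ and $j\ge0$,
\begin{equation}
t_{l+j}\le t_l+d_j\le t_{l+j+1}.\label{count}
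\end{equation}
The first inequality holds because $(t_l,t_l+d_j]$ contains at least $\lfloor d_j/T_1\rfloor+\lfloor d_j/T_2\rfloor=j$ pulses.
It is strict when $d_j$ is the period of the train to which $t_l$ does not belong, since no pulse then arrives at $t_l+d_j$.
The second is strict for $j=0$.
For $j\ge1$ it holds because $(t_l,t_l+d_j)$ contains at most $\lceil d_j/T_1\rceil+\lceil d_j/T_2\rceil-1=j$ pulses.

Define $s_N$ by
\[
Ie^{s_N}=a\sum_{j\ge0}e^{t_{mN+1+j}}\beta^{-\lfloor j/m\rfloor}.
\]
By Eqs.~(\ref{exc}) and (\ref{count}), the series converges and $t_{mN}<s_N<t_{mN+1}$.
Splitting off its first $m$ terms gives Eq.~(\ref{F2}).
Start the neuron from $V=0$ at $s_N$.
The quantity $G-(I-1)e^t$ decreases strictly until the next spike, and by Eq.~(\ref{F2}) it reaches zero exactly at $s_{N+1}$.
So the $s_N$ are the spikes of a true trajectory, and none of them is triggered.

It remains to count the solutions of Eq.~(\ref{exc}).
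Put $z=1/\beta=1-1/I$ and $E_l=\sum_{j=lm}^{lm+m-1}e^{d_j}$.
The equation reads
\[
aE_0+a\sum_{l\ge1}(E_l-E_{l-1})z^l=1.
\]
All coefficients are positive, and $d_j=j/(\nu_1+\nu_2)+O(1)$.
The left side therefore increases continuously from $aE_0$ to infinity on $0<z<e^{-m/(\nu_1+\nu_2)}$.
There is one solution if $aE_0<1$, and none otherwise.
Since $E_0\ge m$, only $m<1/a$ can occur.
We have proved the following.

\medskip\noindent\textbf{Result 1.}
\emph{Let $n\ge2$ and $\epsilon>0$.
The memory fails to be finite if and only if $n=2$, $a_1=a_2=a$, $I>1$, and Eq.~(\ref{exc}) holds for some integer $m\ge1$.
For given $a,T_1,T_2$, Eq.~(\ref{exc}) has one solution $I$ for each $m$ with $a\sum_{j<m}e^{d_j}<1$, and no others.
At such a value, for all phases without coincident pulses, some trajectory fires once for every $m$ pulses and is never triggered.}
\medskip

We call these parameters \emph{exceptional}.
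In the notation of Ref.~\cite{ha}, they require $p=1/2$.
In particular, the repelling orbit of Sec.~\ref{sec3} is destroyed by every weaker incommensurate second train, however weak it is.

\section{Synchrony and the exact firing rate}\label{sec5}
We now use finite memory to reduce the long-time behavior to a finite calculation.
Let
\[
\mathbb F=\mathbb Q(I,a_1,\dots,a_n,e^{T_1},\dots,e^{T_n})\subset\mathbb R
\]
be the field of rational expressions in the parameters.
Choose the origin of time so that $\phi_1=0$, and put $\xi_i=e^{\phi_i}\in[1,e^{T_i})$ for $i\ge2$.
Advancing time by $T_1$ acts on $\xi=(\xi_2,\dots,\xi_n)$ by the rotation $S:\phi_i\mapsto\phi_i-T_1\pmod{T_i}$, which is minimal and uniquely ergodic.
We call $\xi$ \emph{generic} if $1,\xi_2,\dots,\xi_n$ are linearly independent over $\mathbb F$.
Almost every $\xi$ is generic.
The maps $S^{\pm1}$ preserve this property, because they multiply each $\xi_i$ by an element of $\mathbb F$.

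\emph{Cells.}
Follow, for a bounded time, the trajectories that start from $V=0$ at the pulses in a bounded interval.
At each pulse, $e^t$ is an affine function of $\xi$ with coefficients in $\mathbb F$.
By the rules after Eq.~(\ref{G}), the same holds for $G$, and for $e^t=G/(I-1)$ at a free spike.
The sign of such a function decides which event comes next, whether a pulse triggers a spike, and whether two trajectories agree at a multiple of $T_1$.
The number of events is bounded, so only finitely many functions arise.
The zero sets of the nonzero ones cut the box of $\xi$ into finitely many open convex polytopes, which we call \emph{cells}.
All the decisions are constant on each cell, and every generic $\xi$ lies in a cell.

\emph{Existence of the rate.}
This is the usual rotation number argument (cf.\ Ref.~\cite{jaeger}).
Two trajectories with the same input keep their order until the upper one fires, and then they merge or exchange order.
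Their spike counts over any interval thus differ by at most one.
The count over $(0,hT_1]$ from $V(0)=0$ is bounded and constant on cells, hence Riemann integrable.
Its averages along every orbit of $S^h$ converge to its mean $\mu_h$.
The upper and lower rates of every trajectory therefore lie within $1/(hT_1)$ of $\mu_h/(hT_1)$.
Letting $h\to\infty$, we see that the firing rate $\rho$ exists and does not depend on the phases or on the initial potential.

\emph{The surviving trajectories.}
Assume finite memory, and fix an integer $\ell\ge L/T_1$.
We follow all possible states until their number stops decreasing, an idea familiar from coupling from the past~\cite{pw}.
For integers $h\ge\ell$, let $X_h(\xi)$ be the finite set of values $V(hT_1)$ of the trajectories that start from $V=0$ at a pulse in $[0,\ell T_1]$.
Every trajectory defined from time $0$ has $V(hT_1)\in X_h(\xi)$.
Moreover,
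\begin{equation}
|X_{h+1}(\xi)|\le|X_h(\xi)|,\qquad X_{h+j}(\xi)\subset X_h(S^j\xi)\quad(j\ge0).\label{nest}
\end{equation}
The first relation holds because $X_{h+1}$ is an image of $X_h$.
The second holds because each trajectory concerned either starts or is triggered in $[jT_1,(j+\ell)T_1]$.

Let $q$ be the minimum of $|X_h(\xi)|$ over $h\ge\ell$ and generic $\xi$.
It is attained for some $h_0$ on a whole cell.
By minimality, every orbit of $S$ enters this cell within a fixed number $j_0$ of steps.
Put $h_1=h_0+j_0$.
By Eq.~(\ref{nest}), $|X_h(\xi)|\le q$ for all $\xi$ and all $h\ge h_1$, with equality for generic $\xi$.

Consequently, the trajectories that start at any time $t_0$ take at most $q$ values from time $t_0+L_*$ on, where $L_*=(h_1+1)T_1$.
For generic $\xi$ they always take at least $q$ values.
To see this, apply the definition of $q$ to $S^{-j}\xi$ with $j$ and $h$ large.
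This gives $q$ trajectories that start before $t_0$ and are still distinct at an arbitrarily late time.

\emph{The rate.}
Let $f(\xi)$ be the total number of spikes fired during $(h_1T_1,(h_1+1)T_1]$ from the values in $X_{h_1}(\xi)$.
It has a constant integer value $f_P$ on each cell $P$ of a finite subdivision.
For generic $\xi$, the inclusion in Eq.~(\ref{nest}) with $h=h_1$ is an equality, since both sides have $q$ elements.
Thus $\sum_{j=0}^{J-1}f(S^j\xi)$ counts the spikes of $q$ trajectories over $J$ periods.
The mean of $f$ is therefore $qT_1\rho$, that is,
\begin{equation}
\rho=\frac{1}{qT_1\cdots T_n}\sum_Pf_P\int_P\frac{d\xi_2}{\xi_2}\cdots\frac{d\xi_n}{\xi_n}.\label{rate}
\end{equation}
For $n=2$ the cells are intervals $(x_P,x'_P)$ with ends in $\mathbb F$, and
\begin{equation}
\rho=\frac{\log R}{qT_1T_2},\qquad R=\prod_P\left(\frac{x'_P}{x_P}\right)^{f_P}\in\mathbb F.\label{log}
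\end{equation}
At the exceptional parameters, Result 1 gives $\rho=(\nu_1+\nu_2)/m$.
This has the same form, with $m$ in place of $q$ and $R=e^{T_1}e^{T_2}$.

For $n=3$ the cells are polygons with vertices in $\mathbb F^2$.
By Green's theorem, each integral equals $\oint\log x\,d\log y$.
On an edge $y=\alpha x+\alpha'$ with $\alpha\alpha'\ne0$, a primitive is
\[
\log x\,\log|1+\alpha x/\alpha'|+\operatorname{Re}\operatorname{Li}_2(-\alpha x/\alpha').
\]
The other edges give rational multiples of products of two logarithms.

These data can be found in finitely many steps.
First increase $\ell$ until every trajectory is triggered in $(0,\ell T_1]$.
With $V(0)$ as one more variable, each test involves finitely many systems of linear inequalities.
Then increase $h$ until $|X_h|$ and $|X_{h+1}|$ equal the same constant on all cells.
At that point Eq.~(\ref{nest}) gives $X_{h+1}(\xi)=X_h(S\xi)$ for generic $\xi$, and by induction $X_{h+j}(\xi)=X_h(S^j\xi)$.
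So the constant is $q$, and this $h$ can replace $h_1$ in the definition of $f$.

\medskip\noindent\textbf{Result 2.}
\emph{Let $n\ge2$ and $\epsilon>0$.}
\begin{enumerate}
\item[(a)] \emph{If the parameters are not exceptional, there are an integer $q\ge1$ and a time $L_*$ such that, from time $L_*$ after the start, all initial potentials have collapsed onto at most $q$ trajectories.
For almost all phases the number is exactly $q$ from then on.
The rate is the finite sum (\ref{rate}).
The integer $q$, the cells and the $f_P$ are determined by finitely many arithmetic operations and sign tests in $\mathbb F$.}
\item[(b)] \emph{For $n=2$, without exception, $T_1T_2\rho$ is a rational multiple of the logarithm of an element of $\mathbb F$.}
\item[(c)] \emph{For $n=3$, without exception, $T_1T_2T_3\rho$ is a finite rational linear combination of numbers $\operatorname{Re}\operatorname{Li}_2(u)$ and $\log|u|\log|v|$ with nonzero $u,v\in\mathbb F$.}
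\end{enumerate}

In case (a), $q=1$ is the exact condition for identical neurons with this common input to fire simultaneously in the long run, for all phases and initial potentials.
For almost all phases, two such neurons either merge within the time $L_*$ or never merge.

As a simple example of Eq.~(\ref{log}), take $a_1\ge1$, $T_1<T_2$, $0<I\le1$ and $1-I(1-e^{-T_1})<a_2<1$.
Every pulse of train 1 triggers a spike, so $q=1$.
A pulse of train 2 does so exactly when $I(1-e^{-u_1})+a_2\ge1$.
This gives $R=e^{T_1+T_2}(I+a_2-1)/I$.
The rate thus varies with $I$ and need not be locked to the input frequencies.

\section{Onset of firing with two inputs}\label{sec6}
Finally, we examine how the mean cycle time $1/\rho$ diverges as firing ceases.
In the averaged theory, a diverging cycle marks the boundary of ``Region 2'' of Ref.~\cite{ha}.
Fix two trains with $A_1+A_2\le1$, put $I_c=1-A_1-A_2$, and let $I=I_c+\epsilon$ with $\epsilon\to0^+$.
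Define
\begin{equation}
K=\frac{1/A_1+1/A_2}{T_1T_2},\qquad
\eta_k=\min_{l\in\mathbb Z}|kT_1-lT_2|,\qquad
\kappa=\limsup_{k\to\infty}\frac{\log(1/\eta_k)}{kT_1}.
\end{equation}
Here $0\le\kappa\le\infty$, and $\kappa=0$ for almost every ratio of the periods.

We choose phases without coincident pulses.
For small $\epsilon$ we have $I<1$, so all spikes are triggered.
If the last spike was at $s$, Eq.~(\ref{VU}) shows that a pulse at $t$ causes a spike exactly when
\begin{equation}
U(t)-1\ge U(s)e^{s-t}.\label{crit}
\end{equation}
From the second spike on, $1\le U(s)\le1+\epsilon$.

Call a pulse a \emph{candidate} if $U\ge1$ there.
The candidates are the later members of the pairs of pulses, one from each train, whose time difference (train 2 minus train 1) lies in
\[
D=[\log(1-\epsilon/A_2),\,-\log(1-\epsilon/A_1)].
\]
Let $w$ be the length of $D$.
By equidistribution, candidates occur at the rate $w/(T_1T_2)$, so
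\begin{equation}
\rho\le\frac{w}{T_1T_2}=[1+o(1)]K\epsilon.\label{up}
\end{equation}

For a lower bound, fix $0<\chi<1$.
The candidates with $U\ge1+\chi\epsilon$ occur at the rate $[1-\chi+o(1)]K\epsilon$.
By Eq.~(\ref{crit}), such a candidate causes a spike unless the last spike occurred within the time $\Delta=\log[2/(\chi\epsilon)]$.
If two candidates are $k$ periods of train 1 apart, then $\eta_k\le w$.
Let $B$ be the number of $k\ge1$ with $kT_1\le\Delta+1$ and $\eta_k\le w$.
Each spike blocks at most $B$ of these candidates, so
\begin{equation}
(1+B)\rho\ge[1-\chi+o(1)]K\epsilon.\label{low}
\end{equation}

Suppose that $k$ and $k'$ are counted by $B$, with minimizing integers $l$ and $l'$.
For small $\epsilon$ we have $|kl'-k'l|T_2\le(k+k')w<T_2$, so $l/k=l'/k'$.
Thus all the counted integers are multiples of the reduced denominator $k_0$ of this fraction, and $\eta_{k_0}\le w$.
As $\epsilon\to0$ through values with $B>0$, $k_0$ tends to infinity.
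For every $\kappa'>\kappa$ we then have $k_0T_1\ge\log(1/w)/\kappa'$, and hence
\[
B\le\frac{\Delta+1}{k_0T_1}\le\kappa'+o(1).
\]
So $B\le\lfloor\kappa\rfloor$ for small $\epsilon$, if $\kappa$ is finite.

For any $\kappa$, there is a sequence $\epsilon\to0$ along which $B=0$.
Let $k<k^+$ be consecutive continued fraction denominators of $T_1/T_2$, and choose $\epsilon$ so that $w=\eta_k/2$.
Then $\eta_j\ge\eta_k>w$ for $1\le j<k^+$.
Also $k^+>T_2/(2\eta_k)=T_2/(4w)$, which exceeds $(\Delta+1)/T_1$ for large $k$.

It remains to show that blocking really occurs.
Let $b$ be an integer with $1\le b<\kappa$, and take $b<\kappa'<\kappa$.
There is a sequence $k\to\infty$ along which $\epsilon=e^{-\kappa'kT_1}$ satisfies $\eta_k=o(\epsilon)$.
For large $k$ we have $e^{-bkT_1-1}>\epsilon$.
By Eq.~(\ref{crit}), each spike is then followed by a silent interval of length at least $bkT_1+1$.
If the time difference of its pair is farther than $b\eta_k$ from the ends of $D$, this interval contains $b$ candidates, which come $k,2k,\dots,bk$ periods later.
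The remaining spikes have rate $O(\eta_k)=o(\epsilon)$.
Along this sequence, therefore,
\begin{equation}
(1+b)\rho\le[1+o(1)]K\epsilon.\label{sharp}
\end{equation}
We combine Eqs.~(\ref{up})--(\ref{sharp}) and let $\chi\to0$.

\medskip\noindent\textbf{Result 3.}
\emph{Let $n=2$, $A_1+A_2\le1$ and $I=I_c+\epsilon$. Then}
\begin{equation}
\limsup_{\epsilon\to0^+}\frac{\rho}{K\epsilon}=1,\qquad
\liminf_{\epsilon\to0^+}\frac{\rho}{K\epsilon}=\frac{1}{1+\lfloor\kappa\rfloor}.
\end{equation}
\emph{The first equality holds for every $\kappa$.
The second holds whenever $\kappa$ is not a positive integer, with the value $0$ for $\kappa=\infty$.}
\medskip

This has a consequence for the mean field condition of Ref.~\cite{ha}.
With total synaptic weight $W$ and an added bias $I_0$, self-consistency for this neuron reads $I=I_0+W\rho$.
For $\kappa<1$ it gives
\[
I_0-I_c=[1-WK+o(1)]\epsilon .
\]
Thus the self-consistent states of small positive rate have $I_0>I_c$ if $W<1/K$.
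If $W>1/K$, they have $I_0<I_c$ and coexist with the silent state.

\section{Summary and discussion}\label{sec7}
We have analyzed the effective neuron with incommensurate excitatory pulse trains without averaging the pulses.
For sustained firing, the number of trains decides whether a trajectory can escape being triggered:
\begin{enumerate}
\item[(1)] With one train, it can on an open set of parameters.
\item[(2)] With two trains, it can only if the strengths are equal and $I$ is one of the finitely many solutions of Eq.~(\ref{exc}).
\item[(3)] With three or more trains, it cannot.
\end{enumerate}
The reason is that an untriggered trajectory must receive a periodic sequence of charges between its spikes, while the trains drift past each other.
This is compatible with the drift only when two pulses of equal strength exchange places across a spike.
Once these trajectories are excluded, the firing rate is a finite sum of elementary integrals.

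The results have limits.
The time $L$ comes from a compactness argument. It can be computed for given parameters, but we have no explicit bound for it.
The expression $R$ changes with the parameters, so Eq.~(\ref{log}) is not a single formula for the whole parameter space.
The network enters only through the constant input $I$, and we have not justified that mean field replacement.
Step 2 uses the positivity of all pulses, so inhibitory trains are not covered.
When $\kappa$ is a positive integer, our bounds place the lower limit in Result 3 only between $1/(1+\kappa)$ and $1/\kappa$.

The threshold $\kappa=1$ has a counterpart in the theory of quasiperiodic media.
For the almost Mathieu operator, localization is decided by comparing the Lyapunov exponent with the exponential rate of rational approximation of the frequency~\cite{ayz}.
In the neuron, the leak rate takes the place of the Lyapunov exponent.
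The linear law holds when the effect of a reset has decayed before the two trains nearly coincide again.

\end{document}
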